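# A law of large numbers for the second-order subdifferential of maximum functions

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J52, 49J53, 60F15, 90C15, 90C33.

*Key words and phrases.* Extended partial second-order subdifferential, maximum function, sample average approximation, bilevel optimization, smoothing.

**Abstract.** We derive a formula for the almost sure limit of the extended partial second-order subdifferentials of sample averages of random maximum functions. The pieces are assumed to be uniformly smooth, with ties that are regularly distributed and realize all gradient differences. Under these assumptions the expectation is twice continuously differentiable, but the limit is described by a cone of gradient jumps instead of its Hessian.

We apply the result to bilevel problems with $n$ upper-level variables and a lower level built from $N$ samples. Under definiteness and transversality assumptions, at least $N^{n-o(1)}$ separated local minimizers appear near every point satisfying a strict form of the limiting stationarity condition. They can fill the whole feasible set in the limit. Log-sum-exp smoothing with parameter $\mu_N\to0$ changes none of this if $N\mu_N/\log N\to0$, and it restores consistency if $N\mu_N/\log N\to\infty$.

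## 1 Introduction

The second-order subdifferential of Mordukhovich [11] owes much of its importance to hierarchical optimization. For the bilevel problem
$$\min\{U(x,y)\mid 0\in\partial_yf(x,y)\},\qquad (x,y)\in\mathbb R^n\times\mathbb R^d,\tag{1}$$
the basic dual optimality condition is M-stationarity:
$$0\in\nabla U(x,y)+\tilde\partial_y^2f(x,y,0)(u)\quad\text{for some }u\in\mathbb R^d.\tag{2}$$
Here $\tilde\partial^2_y$ is the extended partial second-order subdifferential of Mordukhovich and Rockafellar [12]. Emich and Henrion [5] made this object explicit for a finite maximum of smooth functions with affinely independent active partial gradients. One of their motivations came from two-stage stochastic optimization [6].

In stochastic applications, $f$ is the expectation $\Phi$ of a random maximum function. Recourse costs, conditional value-at-risk and quantile regression are examples. In computations, $\Phi$ is replaced by an average $\Phi_N$ over $N$ samples. This raises the question of what becomes of $\tilde\partial_y^2\Phi_N$, and of the points selected by (2), as $N\to\infty$.

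At first order the theory is well developed. Subdifferentials of sample averages converge to those of the expectation under broad assumptions [2, 14, 15, 16]. For smooth integrands, there are corresponding results for Hessians [10] and for stationary points of problems with complementarity constraints [1].

For nonsmooth integrands, some second-order effects are known to survive in the limit. The derivative of a sample quantile is an inconsistent estimator [8], and the exactly fitted observations in quantile regression remain random [9]. Recently, Wang, Díaz and Jiang [17] found spurious local minimizers of a nonsmooth sample average. These approach the stationary set of the expectation, as first-order theory requires. We shall see that bilevel problems obey no such restriction.

Our first result is a strong law of large numbers for $\tilde\partial^2_y\Phi_N$. Under the hypotheses (H1)–(H3) of Section 2, its graph converges to the closure of the graph of
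$$(z,u)\mapsto A(z)\binom0u+\operatorname{cone}\{v\in V(z)\mid\langle v_y,u\rangle>0\}.$$
Here $z=(x,y)$, the matrix $A(z)$ is the expected Hessian of the active piece, and $V(z)$ is the set of possible gradient jumps.

Our second result shows that this cone reflects actual local minimizers, so no sharper necessary optimality condition can remove its effect. Suppose that $A_{yy}$ is positive definite. Then limits of local minimizers of the sampled problems satisfy (2) with the limit object in place of $\tilde\partial_y^2f$. Conversely, under a transversality assumption, a strict form of that condition forces at least $N^{n-o(1)}$ local minimizers nearby. The strict condition is open, whereas stationarity for the true problem is a system of $n$ equations.

Both results persist under smoothing below the scale $\log N/N$, and consistency returns above it. We do not treat smoothing of exactly this order.

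The scale $\log N/N$ is familiar from the Erdős–Rényi law [7] and its functional versions [3], which show that atypical local patterns occur somewhere in a large sample. We need such a pattern to occur on the lower-level solution set, which has positive codimension and depends on the same sample. Proposition 8 provides this and is the main step. The consistency statement for large smoothing parameters uses a standard argument for kernel estimators (cf. [4]).

## 2 Basic concepts and notation

Let $Z\subseteq\mathbb R^n\times\mathbb R^d$ be open and convex. We split vectors as $w=(w_x,w_y)$ and put
$$\hat u:=(0,u)\ \ (u\in\mathbb R^d),\qquad t_+:=\max\{t,0\},\qquad \ell_N:=\frac{\log N}{N}.$$
By $\operatorname{cone}S$ we mean the set of finite nonnegative combinations of elements of $S$, with $\operatorname{cone}\emptyset=\{0\}$. Limits of sets are Painlevé–Kuratowski limits relative to the open domain under consideration.

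A function $f$ is *$L$-weakly convex* if $f+\frac L2|\cdot|^2$ is convex. In this case $s\in\partial_yf(x,y)$ means that
$$f(x,y')\ge f(x,y)+\langle s,y'-y\rangle-\tfrac L2|y'-y|^2\tag{3}$$
for all $(x,y')$ in the domain.

**Definition 1.** A vector $a^*$ is a *proximal normal* to a locally closed set $S$ at $a\in S$ if, for some $r\geq 0$, one has $\langle a^*,a'-a\rangle\le r|a'-a|^2$ for all $a'\in S$ near $a$. The *Mordukhovich normal cone* $N_S(a)$ consists of all limits of proximal normals at points tending to $a$. The *extended partial second-order subdifferential* and its graph are
$$\tilde\partial^2_yf(z,s)(u):=\{w\mid(w,-u)\in N_{\operatorname{gr}\partial_yf}(z,s)\},$$
$$\mathcal H(f):=\{(z,s,u,w)\mid s\in\partial_yf(z),\ w\in\tilde\partial_y^2f(z,s)(u)\}.$$

For $f$ of class $\mathcal C^2$, these relations reduce to $s=\nabla_yf(z)$ and $w=\nabla^2f(z)\hat u$.

Let $\xi,\xi_1,\xi_2,\dots$ be independent with common law $P$, and let $m\ge2$. Put
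$$\varphi(z,\xi):=\max_{i=1,\dots,m}g_i(z,\xi),\qquad \Phi(z):=\mathbb E\varphi(z,\xi),\qquad \Phi_N(z):=\frac1N\sum_{k=1}^N\varphi(z,\xi_k).$$
For $\mu>0$, let $\Phi^\mu_N$ be the corresponding average of $\varphi^\mu:=\mu\log\sum_i\exp(g_i/\mu)$. We set $\Phi_N^0:=\Phi_N$.

At each $(z,\xi)$, order the pieces as $g_{i_1}\ge g_{i_2}\ge\cdots$, breaking ties by index. We define two gaps and the gradient jump:
$$\gamma:=g_{i_1}-g_{i_2},\qquad\gamma':=g_{i_1}-g_{i_3},\qquad v:=\nabla g_{i_2}-\nabla g_{i_1}.$$
If $m=2$, then $\gamma':=\infty$. The following two hypotheses are assumed throughout.

**(H1)** The $g_i$ are integrable in $\xi$ and of class $\mathcal C^2$ in $z$. Their gradients and Hessians are bounded in norm by a constant $L\ge1$. The Hessians have a modulus of continuity independent of $\xi$.

**(H2)** For each $\bar z\in Z$ there is a finite symmetric measure $\nu_{\bar z}$ on $\mathbb R^{n+d}$, with no atom at $0$, such that for every continuous $\chi$,
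$$\frac1t\,\mathbb E\big[\chi(v(z,\xi))\,\mathbf 1_{\{\gamma(z,\xi)\le t\}}\big]\to\int\chi\,d\nu_{\bar z},\qquad \frac1tP\big(\gamma(z,\xi)\le t,\ \gamma'(z,\xi)\le t'\big)\to0$$
as $z\to\bar z$ and $t,t'\downarrow0$.

By (H1), all $\Phi^\mu_N$ are $L$-weakly convex and $\gamma(\cdot,\xi)$ is $2L$-Lipschitz. By (H2), locally uniformly in $z$,
$$P(\gamma(z,\xi)\le t)\le Ct\qquad\forall t\ge0.\tag{4}$$
We put
$$A(z):=\mathbb E\,\nabla^2g_{i_1(z,\xi)}(z,\xi),\qquad V(z):=\operatorname{supp}\nu_z.$$
A third hypothesis is needed only for upper estimates.

**(H3)** $\nabla g_i(z,\xi)-\nabla g_j(z,\xi)\in V(z)$ for all $z$, all $\xi$ and all $i\ne j$.

**Example 2 (additive noise).** Let $\xi=(\omega,\theta)$ and $g_i(z,\xi)=\bar g_i(z,\omega)+\theta_i$, where $\theta_m=0$. Assume the following.

- The set $Z$ is bounded, and the law of $\omega$ has full support in a compact metric space $\Omega$.
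- The $\bar g_i$ and their first two derivatives in $z$ are continuous on $\operatorname{cl}Z\times\Omega$.
- For each $z$, the gradients $\nabla\bar g_i(z,\omega)$ are almost surely distinct.
- The vector $(\theta_1,\dots,\theta_{m-1})$ is independent of $\omega$ and has a positive continuous density bounded by $C(1+|\theta|)^{-m-1}$.

Then (H1)–(H3) hold. Indeed, (H1) is clear. Given $\omega$ and $i$, the differences $\delta_k=g_i-g_k$ $(k\neq i)$ are a volume-preserving affine image of the noise. Up to a null set, the event $\{i_1=i,\ i_2=j,\ \gamma\le t\}$ is
$$\{0\le\delta_j\le t,\ \delta_k\ge\delta_j\ \forall k\ne i,j\}.$$
Dominated convergence gives the first limit in (H2), with
$$\int\chi\,d\nu_z=\sum_{i\ne j}\mathbb E\big[\kappa_{ij}(z,\omega)\,\chi(\nabla\bar g_j-\nabla\bar g_i)\big].$$
Here $\kappa_{ij}=\kappa_{ji}>0$ is the integral of the conditional density of $\delta$ over the face $\{\delta_j=0,\ \delta\ge0\}$. This also proves (H3). The second probability in (H2) is $O(tt')$.

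We shall use two elementary tail bounds. If $|\psi|\le B$ and $N\mathbb E\psi^2\le\sigma^2$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_k\psi(\xi_k)-N\mathbb E\psi\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2Bt}\Big).\tag{5}$$
This holds both for $N$ independent points and for a Poisson process with intensity $NP$. Moreover, a Poisson variable with mean $\lambda$ is at least $k$ with probability at most $(3\lambda/k)^k$.

## 3 A formula for the limit of the second-order subdifferentials of sample averages

Define
$$\Gamma(z,u):=A(z)\hat u+\operatorname{cone}\{v\in V(z)\mid\langle v_y,u\rangle>0\},$$
$$\mathcal H_\infty:=\operatorname{cl}\{(z,\nabla_y\Phi(z),u,w)\mid z\in Z,\ u\in\mathbb R^d,\ w\in\Gamma(z,u)\}.$$
Lemma 4 below shows that $\Phi$ is of class $\mathcal C^2$. Fix a deterministic sequence $\mu_N\ge0$ tending to zero, and put $F_N:=\Phi_N^{\mu_N}$.

**Theorem 3.** *Under (H1) and (H2), the following statements hold almost surely.*

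1. *If $\mu_N/\ell_N\to0$, then $\mathcal H_\infty\subseteq\liminf\mathcal H(F_N)$.*
2. *If (H3) holds, then $\limsup\mathcal H(F_N)\subseteq\mathcal H_\infty$.*
3. *If $\mu_N/\ell_N\to\infty$, then $\nabla^2F_N\to\nabla^2\Phi$ locally uniformly and $\mathcal H(F_N)\to\mathcal H(\Phi)$.*

*In particular, under (H1)–(H3),*
$$\lim_{N\to\infty}\mathcal H(\Phi_N)=\mathcal H_\infty\quad\text{almost surely.}$$

We prepare the proof with four lemmas and a proposition. With the weights $p_i:=\exp((g_i-\varphi^\mu)/\mu)$, one has $\nabla\varphi^\mu=\sum_ip_i\nabla g_i$ and $\nabla^2\varphi^\mu=a^\mu+k^\mu$, where
$$a^\mu:=\sum_ip_i\nabla^2g_i,\qquad k^\mu:=\frac1\mu\sum_{i<j}p_ip_j(\nabla g_i-\nabla g_j)(\nabla g_i-\nabla g_j)^T.\tag{6}$$
Furthermore,
$$0\le\varphi^\mu-\varphi\le m\mu\exp(-\gamma/\mu),\qquad|k^\mu|\le C\mu^{-1}\exp(-\gamma/\mu).\tag{7}$$

The first lemma is a version of the classical surface integral formula for the Hessian of an expectation.

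**Lemma 4.** *The map $A$ is continuous, $\Phi$ is of class $\mathcal C^2$, $\nabla\Phi=\mathbb E\nabla g_{i_1}$, and*
$$\nabla^2\Phi(z)=A(z)+\frac12\int vv^T\,d\nu_z(v).\tag{8}$$
*As $\mu\downarrow0$, the matrix $\mathbb Ek^\mu$ converges locally uniformly to the last term.*

*Proof.* Let $z\to\bar z$ and $\mu\downarrow0$. Since $\gamma(\bar z,\xi)>0$ almost surely, dominated convergence yields $\mathbb E\nabla\varphi^\mu(z,\xi)\to\mathbb E\nabla g_{i_1}(\bar z,\xi)$ and $\mathbb Ea^\mu(z,\xi)\to A(\bar z)$.

Fix $T>0$. By (4) and (7), the event $\{\gamma>T\mu\}$ contributes $O((T+1)\exp(-T))$ to $\mathbb Ek^\mu$. By (H2), the event $\{\gamma\le T\mu,\ \gamma'\le\sqrt\mu\}$ contributes $o(1)$. On the remaining event, uniformly,
$$\mu k^\mu=\psi(\gamma/\mu)vv^T+o(1),\qquad\psi(t):=\frac{\exp(-t)}{(1+\exp(-t))^2}.$$
By (H2), the law of $(\gamma/\mu,v)$, restricted to $[0,T]\times\mathbb R^{n+d}$ and divided by $\mu$, converges weakly to $dt\otimes\nu_{\bar z}$. Since $\int_0^\infty\psi=1/2$, letting $T\to\infty$ gives
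$$\mathbb Ek^\mu(z,\xi)\to\tfrac12\int vv^Td\nu_{\bar z}.$$
Convergence along all $(z,\mu)\to(\bar z,0)$ implies locally uniform convergence to a continuous limit. As $\mathbb E\varphi^\mu\to\Phi$, the assertions follow. □

**Lemma 5.** *Let $Q\subset Z$ be compact and $\bar\mu_N\to0$. Almost surely, the following hold uniformly in $z\in Q$ and $0\le\mu\le\bar\mu_N$.*

1. *$\partial_y\Phi_N^\mu(z)\to\{\nabla_y\Phi(z)\}$ and, for $\mu>0$, $\frac1N\sum_ka^\mu(z,\xi_k)\to A(z)$.*
2. *$0\le\Phi_N^\mu(z)-\Phi_N(z)\le C\mu(\mu+\ell_N)$ for large $N$.*

*Proof.* Let $|z-\bar z|\le\delta$. If $\gamma(\bar z,\xi_k)>3L\delta$, then the same piece is largest at $z$ and at $\bar z$, and $\gamma(z,\xi_k)\ge L\delta$. The weights of the other pieces therefore tend to zero uniformly. By (4), the remaining samples have limiting proportion $O(\delta)$. Assertion 1 follows by applying the strong law at the points $\bar z$ of a finite $\delta$-net, using (H1), and letting $\delta\downarrow0$.

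Next apply (5) on a $1/N$-net of $Q$ and for $t=1/N,2/N,\dots,1$. By the Borel–Cantelli lemma and the Lipschitz continuity of $\gamma$, eventually
$$\tfrac1N\#\{k\le N\mid\gamma(z,\xi_k)\le t\}\le C(t+\ell_N)\qquad\forall z\in Q,\ t\ge0.$$
Integrating against $\mu^{-1}\exp(-t/\mu)\,dt$ and using (7) gives assertion 2. □

The next lemma combines standard arguments for the convergence of subgradients and normals (cf. [13, 6.18 and 12.35]).

**Lemma 6.** *Let $L$-weakly convex functions $f_k$ converge uniformly to $f$ on an open convex set. Then $\operatorname{gr}\partial_yf_k\to\operatorname{gr}\partial_yf$ and $\mathcal H(f)\subseteq\liminf\mathcal H(f_k)$.*

*Proof.* Inequality (3) passes to the limit. Conversely, let $s\in\partial_yf(x,y)$. Then $y$ is the unique minimizer of $f(x,\cdot)-\langle s,\cdot\rangle+L|\cdot-y|^2$. The corresponding minimizers $y_k$ for $f_k$, taken over a small closed ball, tend to $y$. Eventually they satisfy $s-2L(y_k-y)\in\partial_yf_k(x,y_k)$. Thus the graphs converge.

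Let $a^*$ be a proximal normal to $\operatorname{gr}\partial_yf$ at $a$. For large $r$, the point $a$ uniquely maximizes $\langle a^*,\cdot\rangle-r|\cdot-a|^2$ on the part of this graph in a small closed ball. The corresponding maximizers $a_k$ for $f_k$ tend to $a$, and eventually $a^*-2r(a_k-a)$ is a proximal normal at $a_k$. Since lower limits of sets are closed, the second assertion follows. □

We shall compare $\Phi_N$ locally with functions of the form
$$f(h):=\tfrac12\langle Ah,h\rangle+\sum_{j=1}^q\langle v_j,h\rangle_+,\qquad A=A^T.\tag{9}$$

**Lemma 7.** *Let $w=A\hat u+\sum_j\beta_jv_j$, where $\beta_j>0$ and $\langle v_j,\hat u\rangle>0$. For all $(h,s)\in\operatorname{gr}\partial_yf$ near $(0,0)$, there are $\lambda_j\ge0$ such that $s=(Ah+\sum_j\lambda_jv_j)_y$ and*
$$\langle w,h\rangle-\langle u,s\rangle=-\sum_j\beta_j|\langle v_j,h\rangle|-\sum_j\lambda_j\langle v_j,\hat u\rangle.\tag{10}$$
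*In particular, $(0,0,u,w)\in\mathcal H(f)$.*

*Proof.* The representation of $s$ holds with $\lambda_j\in[0,1]$, where $\lambda_j=1$ if $\langle v_j,h\rangle>0$. Multiplying it by $u$ shows that all $\lambda_j$ are small when $(h,s)$ is small. Hence $\langle v_j,h\rangle\le0$ for every $j$, and substitution gives (10). Thus $(w,-u)$ is a proximal normal at $(0,0)$. □

The following *transversality condition* at $\bar z$ says that some direction tangent to the level set of $\nabla_y\Phi$ crosses almost all kinks.

**(T)** There is an $e\in\mathbb R^{n+d}$ with $|e_x|=1$, $(\nabla^2\Phi(\bar z)e)_y=0$ and $\nu_{\bar z}(e^\perp)=0$.

In the next statement we allow $d=0$. All conditions on $y$-components are then void.

**Proposition 8.** *Let $\nabla^2_{yy}\Phi(\bar z)$ be positive definite and let (T) hold. Define $f$ by (9), with $A=A(\bar z)$ and distinct $v_1,\dots,v_q\in V(\bar z)$. For all $\varepsilon,\alpha>0$, there are $c>0$ and a neighborhood $W$ of $\bar z$ such that the following holds almost surely for all large $N$, with $\rho:=c\ell_N$.*

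*For every $z\in W$ and $s\in\partial_y\Phi_N(z)$, there are $z'$ and $\zeta$ with $|z'-z|\le N^{\alpha-1}$, $\zeta_y=s$ and*
$$\big|\Phi_N(z'+\rho h)-\Phi_N(z')-\rho\langle\zeta,h\rangle-\rho^2f(h)\big|\le\varepsilon\rho^2\qquad\forall\,|h|\le1.\tag{11}$$

*Proof.* We follow a level set of $\partial_y\Phi_N$ in short steps and reveal only the samples whose kinks we meet. At each step, the unrevealed samples have a sufficiently large chance of producing $f$.

*Step 1: reductions.* Write $H=\nabla^2\Phi(\bar z)$ and $\nu=\nu_{\bar z}$. We may assume $\alpha\le1/3$ and $\varepsilon\le1$. It suffices to prove (11) with $C_q\varepsilon$ in place of $\varepsilon$, where $C_q$ depends only on $q$.

Since $\nu(e^\perp)=0$, we may move the $v_j$ slightly within $V(\bar z)$ so that $\langle v_j,e\rangle\ne0$. Choose disjoint open balls $B_j$ centered at the $v_j$, of radius at most $\varepsilon$ and disjoint from $e^\perp$. Put
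$$C_1:=2L\nu(\mathbb R^{n+d})+1+\sum_j\big|\log(\varepsilon\nu(B_j)/2)\big|,\qquad c:=\frac{\alpha}{4C_1}.$$

Call a sequence of events *overwhelming* if their complements have probability $O(N^{-p})$ for every $p$. We shall prove the following claim:

> For every deterministic sequence $z_0=z_0(N)\to\bar z$, the conclusion holds on an overwhelming event for all $z$ with $|z-z_0|\le1/N$.

The claim implies that, for each $p$, the failure probability is at most $N^{-p}$ for all large $N$ and all $z_0$ in some fixed neighborhood of $\bar z$. Otherwise one could select a sequence contradicting it. Taking $p=n+d+2$, a union bound over a $1/N$-net and the Borel–Cantelli lemma then prove the proposition.

To prove the claim, we may replace the sample by a Poisson process with intensity $NP$, keeping the factor $1/N$ in $\Phi_N$. Indeed, this process has exactly $N$ points with probability of order $N^{-1/2}$, and conditioning on this event recovers the original sample.

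*Step 2: uniform estimates.* Choose orthonormal coordinates in $\mathbb R^n$ with $e_x$ as first basis vector. Define
$$D:=\frac{\lceil\log^2N\rceil}{N},\qquad\Delta:=\tfrac12N^{\alpha-1},\qquad\Lambda:=\{z\in z_0+N^{-1}\mathbb Z^{n+d}\mid|z-z_0|\le\Delta\}.$$
Almost surely, no sample has $\gamma=0$ at a point of $\Lambda$. With $i_0:=i_1(z_0,\xi)$, put
$$J(z,\xi):=\nabla_yg_{i_1(z,\xi)}(z,\xi)-\nabla_yg_{i_0}(z,\xi),$$
$$G(z):=\mathbb E\big[\nabla_yg_{i_0}(z,\xi)-\nabla_yg_{i_0}(z_0,\xi)\big]+\frac1N\sum_kJ(z,\xi_k).$$
Then $G(z_0)=0$ and $\mathbb EG(z)=\nabla_y\Phi(z)-\nabla_y\Phi(z_0)$. Moreover, $G(z)$ depends only on the samples with $i_1(z,\xi)\ne i_0$.

If $|z-\tilde z|=O(D)$, then $J(z,\xi)-J(\tilde z,\xi)$ is bounded and, by (4), has second moment $O(D)$. Apply (5) with $t=ND(\log N)^{-1/3}$ and use Lemma 4. We obtain a deterministic $\eta=\eta_N\to0$, with $\eta\ge(\log N)^{-1/3}$, such that on an overwhelming event
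$$|G(z)-G(\tilde z)-(H(z-\tilde z))_y|\le\eta D\tag{12}$$
for all $z,\tilde z\in\Lambda$ with $|z-\tilde z|\le(|e|+2)D$. Note that $\rho=o(\eta D)$.

For $z\in\Lambda$, define
$$\Xi(z):=\{\xi\mid\gamma(z,\xi)\le2L\rho\},$$
$$\Xi^*(z):=\{\xi\in\Xi(z)\mid\gamma'(z,\xi)>\sqrt\eta,\ |\langle v(z,\xi),e\rangle|>\sqrt\eta\}.$$
By (H2) and (T), $P(\Xi(z)\setminus\Xi^*(z))=o(\rho)$ uniformly in $z\in\Lambda$.

There is an overwhelming event $\mathcal G$ on which (12) holds, the sample has at most $2N$ points, and the following hold for all $z\in\Lambda$, with deterministic error bounds.

- **(a)** The set $\Xi(z)\setminus\Xi^*(z)$ contains $o(\log N)$ sample points.
- **(b)** $\nabla^2\Phi_N(z)=A+o(1)$.
- **(c)** If $|\tilde z-z|\le(d+1)/N$, every element of $\partial_y\Phi_N(\tilde z)$ equals $\nabla_y\Phi_N(z_0)+G(z)+o(\rho)$.

Here (a) follows from the Poisson tail bound and (b) from (5). For (c), the Poisson tail bound shows that only $o(\log N)$ samples have $\gamma(z,\xi_k)\le2L(d+1)/N$. Hence the subgradients in question equal $\nabla_y\Phi_N(z)+o(\rho)$. Furthermore, $\nabla_y\Phi_N(z)-\nabla_y\Phi_N(z_0)-G(z)$ is a centered average of terms bounded by $L\Delta$. By (5), its norm is at most $\Delta N^{-1/3}\le1/N$ on an overwhelming event.

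*Step 3: exploration.* Put
$$\pi(v):=-v_y\mathbf 1_{\{\langle v,e\rangle<0\}},\qquad\sigma_0:=2L\int\pi\,d\nu,\qquad\sigma_1:=\sum_j\pi(v_j),\qquad\sigma:=\sigma_0-\sigma_1.$$
We construct random points $z_1,\dots,z_T\in\Lambda$, where $T:=\lfloor N^{\alpha/2}\rfloor$. Once $z_1,\dots,z_l$ are chosen, we reveal the sample in
$$\Xi_l:=\bigcup_{k=1}^l\big(\Xi(z_k)\cup\{\xi\mid i_1(z_k,\xi)\ne i_0\}\big).$$
Let $\mathcal F_l$ be the information obtained so far. It determines $G(z_l)$. The next point will be $\mathcal F_l$-measurable and has finitely many possible values. By induction, therefore, the sample outside $\Xi_l$ is, conditionally on $\mathcal F_l$, a Poisson process with the restricted intensity $NP$.

We stop if $|G(z_l)|>3\eta D$ or $\mathbb P(\mathcal G\mid\mathcal F_l)<1/2$. Otherwise, call $z\in\Lambda$ a *candidate* if
$$(z-z_l)_x=De_x,\qquad|G(z_l)+(H(z-z_l))_y|\le2\eta D.$$
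Since $(He)_y=0$ and $H_{yy}$ is invertible, every candidate satisfies
$$z=z_l+De+O(\eta D).\tag{13}$$
For large $N$, there are thus at most $(ND)^d$ candidates. Also, $T$ steps of the form (13) remain within $o(\Delta)$ of $z_0$.

On $\mathcal G$, some candidate satisfies $|G(z)-\rho\sigma|\le\varepsilon\rho$. To see this, write $(x^+,y^+)=z_l+De$ and minimize
$$y\mapsto\Phi_N(x^+,y)-\langle\nabla_y\Phi_N(z_0)+\rho\sigma,y\rangle\qquad\text{over }|y-y^+|\le D.$$
By (12) and (c), all subgradients of this function at $y$ equal $H_{yy}(y-y^+)+o(D)$. Positive definiteness excludes a minimizer on the boundary, so zero is a subgradient at a minimizer. By (c), a nearest grid point $z$ with $x$-component $x^+$ satisfies $G(z)=\rho\sigma+o(\rho)$. By (12), it is a candidate.

Since $\mathbb P(\mathcal G\mid\mathcal F_l)\ge1/2$, we can therefore choose a candidate $z_{l+1}$, measurably with respect to $\mathcal F_l$, such that
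$$\mathbb P\big(|G(z_{l+1})-\rho\sigma|\le\varepsilon\rho\ \big|\ \mathcal F_l\big)\ge\tfrac12(ND)^{-d}.\tag{14}$$

On $\mathcal G$, estimate (12) gives $|G(z_{l+1})|\le3\eta D$, so the first stopping rule never applies there. By Markov's inequality, the second rule applies with probability at most $2T\,\mathbb P(\mathcal G^c)$. Hence all $T$ steps are performed on an overwhelming event.

*Step 4: the sample in $\Xi^*(z_{l+1})$ has not been revealed.* Let $z=z_{l+1}$ and $\xi\in\Xi^*(z)$. Evaluate $i_1$, $i_2$ and $v$ at $(z,\xi)$. For $0\le k\le l$, put $\tau=(l+1-k)D$. Summing (13) gives $z-z_k=\tau(e+O(\eta))$. Since $\rho=o(\eta\tau)$ and $\tau=o(\eta)$, Taylor's formula yields
$$(g_{i_2}-g_{i_1})(z_k,\xi)=-\tau\big(\langle v,e\rangle+O(\eta)\big).$$
For large $N$, this number has the sign of $-\langle v,e\rangle$ and modulus at least $\sqrt\eta D/2>2L\rho$. At $z_k$, all pieces other than these two lie at least $\sqrt\eta/2$ below $g_{i_1}$.

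Thus $\xi\notin\Xi(z_k)$, and the same piece is largest at all of $z_0,\dots,z_l$. It is $g_{i_2}$ if $\langle v,e\rangle<0$, and $g_{i_1}$ otherwise. Consequently,
$$\Xi^*(z)\cap\Xi_l=\emptyset,\qquad J(z,\xi)=\pi(v(z,\xi))\quad\forall\xi\in\Xi^*(z).\tag{15}$$

*Step 5: the probability of success.* Keep $z=z_{l+1}$ and condition on $\mathcal F_l$. Write $G(z)=G^{\rm in}+G^{\rm out}$, where $G^{\rm in}$ is the contribution of the samples in $\Xi^*(z)$. By (15), these samples form a Poisson process independent of $G^{\rm out}$.

The function $\pi$ is continuous $\nu$-almost everywhere, so (H2) and (15) show that $G^{\rm in}$ has mean $\rho\sigma_0+o(\rho)$. By (5), the probability that $|G^{\rm in}-\rho\sigma_0|>\varepsilon\rho$ is bounded by a negative power of $N$. The right-hand side of (14) has the order of a power of $\log N$. Hence
$$\mathbb P\big(|G^{\rm out}+\rho\sigma_1|\le2\varepsilon\rho\ \big|\ \mathcal F_l\big)\ge\tfrac14(ND)^{-d}.\tag{16}$$

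Say that *the pattern occurs at $z$* if each of the sets
$$\{\xi\in\Xi^*(z)\mid\gamma(z,\xi)\le\varepsilon\rho,\ v(z,\xi)\in B_j\},\qquad j=1,\dots,q,$$
contains exactly $\lfloor N\rho\rfloor$ sample points, and $\Xi^*(z)$ contains no others. For large $N$, the $j$-th set has $P$-measure at least $\varepsilon\rho\nu(B_j)/2$, while $P(\Xi^*(z))\le(2L\nu(\mathbb R^{n+d})+1)\rho$. Using $k!\le k^k$ in the Poisson probabilities, we find that the pattern has conditional probability at least
$$\exp(-C_1N\rho)=N^{-\alpha/4}.$$
When it occurs, $|G^{\rm in}-\rho\sigma_1|\le(q+1)\varepsilon\rho$.

Call the step *successful* if the pattern occurs and $|G(z)|\le(q+3)\varepsilon\rho$. This event is $\mathcal F_{l+1}$-measurable. By (16) and independence, its conditional probability is at least $N^{-\alpha/3}$ for large $N$. The probability of performing $T$ steps without success is therefore at most $\exp(-TN^{-\alpha/3})$. We conclude that, on an overwhelming event, $\mathcal G$ holds and some step is successful.

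*Step 6: the expansion at a successful point $z'$.* For each sample, evaluate $i_1$ at $z'$ and write $\varphi=g_{i_1}+(\varphi-g_{i_1})$. Let $|h|\le1$. By (b) and (H1), the first terms contribute
$$\Phi_N(z')+\rho\langle\nabla\Phi_N(z'),h\rangle+\tfrac12\rho^2\langle Ah,h\rangle+o(\rho^2)$$
to $\Phi_N(z'+\rho h)$.

The second terms lie in $[0,2L\rho]$ and vanish for samples outside $\Xi(z')$. By (a), the samples in $\Xi(z')\setminus\Xi^*(z')$ contribute $o(\rho^2)$ in total. For a sample in the $j$-th set of the pattern, the second term differs from $\rho\langle v_j,h\rangle_+$ by at most $3\varepsilon\rho$. The pattern therefore contributes $\rho^2\sum_j\langle v_j,h\rangle_+$, up to an error of $3q\varepsilon\rho^2+o(\rho^2)$.

Finally, let $|z-z_0|\le1/N$ and $s\in\partial_y\Phi_N(z)$. By (c) and the definition of success,
$$|\nabla_y\Phi_N(z')-s|\le(q+4)\varepsilon\rho.$$
Thus (11) holds with $\zeta=(\nabla_x\Phi_N(z'),s)$ and with $C_q\varepsilon$ in place of $\varepsilon$. Moreover, $|z'-z|\le\Delta+1/N\le N^{\alpha-1}$. This proves the claim. □

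If $\mu_N=o(\ell_N)$, Lemma 5 gives $F_N-\Phi_N=o(\rho^2)$ locally uniformly. In the situation of Proposition 8, the $L$-weakly convex function
$$f_N(h):=\rho^{-2}\big[F_N(z'+\rho h)-\Phi_N(z')-\rho\langle\zeta,h\rangle\big]\tag{17}$$
then satisfies $|f_N-f|\le2\varepsilon$ on the unit ball for all large $N$.

*Proof of Theorem 3.* For assertion 1, fix $\bar z$, $u$ and $w\in\Gamma(\bar z,u)$. Write $w=A(\bar z)\hat u+\sum_j\beta_jv_j$ with distinct $v_j\in V(\bar z)$, $\beta_j>0$ and $\langle v_j,\hat u\rangle>0$. Define $f$ by (9), and let $\delta>0$. By Lemmas 6 and 7, there is an $\varepsilon>0$ with the following property: whenever $\tilde f$ is $L$-weakly convex and $|\tilde f-f|\le2\varepsilon$ on the unit ball, $\mathcal H(\tilde f)$ contains a point within $\delta$ of $(0,0,u,w)$.

Apply Proposition 8 at $z=\bar z$ with $\alpha=1/3$, treating all variables as $x$-variables. Condition (T) then only requires a unit vector $e$ with $\nu_{\bar z}(e^\perp)=0$. Almost every unit vector has this property, by Fubini's theorem and $\nu_{\bar z}(\{0\})=0$.

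For large $N$, we obtain $(h,s',u',w')\in\mathcal H(f_N)$ within $\delta$ of $(0,0,u,w)$. Locally, the graphs of $\partial_yf_N$ and $\partial_yF_N$ differ by a dilation and a translation, which preserve normals. Hence
$$(z'+\rho h,\ \zeta_y+\rho s',\ u',\ w')\in\mathcal H(F_N).$$
The first component tends to $\bar z$. By Lemma 5, the second tends to $\nabla_y\Phi(\bar z)$. Letting $\delta\downarrow0$ along a sequence shows that $(\bar z,\nabla_y\Phi(\bar z),u,w)\in\liminf\mathcal H(F_N)$ almost surely. Applying this to a countable dense family of such points proves assertion 1.

For assertion 2, let points $(z_N,s_N,u_N,w_N)\in\mathcal H(F_N)$ converge along a subsequence. If $\mu_N=0$, Lemma 6 allows us to move the point by at most $1/N$ into $\mathcal H(\Phi_N^\mu)$ for some $0<\mu\le1/N$. In either case, Lemma 5 and (6) give $s_N=\nabla_y\Phi(z_N)+o(1)$ and
$$w_N=A(z_N)\hat u_N+\frac1N\sum_kk^\mu(z_N,\xi_k)\hat u_N+o(1).$$
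By (H3), the sum is a nonnegative combination of vectors $\langle v,\hat u_N\rangle v$ with $v\in V(z_N)$. Since $V(z_N)$ is symmetric, the distance from $w_N$ to $\Gamma(z_N,u_N)$ tends to zero. The limit therefore belongs to $\mathcal H_\infty$.

For assertion 3, (4) and (7) give $|k^\mu|\le C/\mu$ and $\mathbb E|k^\mu|^2\le C/\mu$. By (5), at a fixed point the sample average of $k^{\mu_N}$ deviates from its mean by more than $\varepsilon$ with probability at most $C\exp(-c_\varepsilon N\mu_N)$. This is $O(N^{-p})$ for every $p$. Moreover, $k^{\mu_N}$ is Lipschitz in $z$ with constant $O(\mu_N^{-2})=O(N^2)$. A union bound over an $N^{-3}$-net and the Borel–Cantelli lemma show that the deviation tends to zero uniformly on compact sets. Lemmas 4 and 5 complete the proof. □

The closure in the formula can be computed when the jumps are rich enough.

**Corollary 9.** *Let (H1)–(H3) hold and $d\geq1$. Suppose that $\{tv\mid t\ge0,\ v\in V(z)\}$ is the same subspace $E\supseteq\{0\}\times\mathbb R^d$ for all $z$. Then, almost surely, $\mathcal H(\Phi_N)$ converges to the set of all $(z,s,u,w)$ with*
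$$s=\nabla_y\Phi(z),\qquad w-A(z)\hat u\in E,\qquad\langle w_y,u\rangle\ge\langle A_{yy}(z)u,u\rangle.$$

*Proof.* The cone defining $\Gamma(z,u)$ is $\{0\}\cup\{v\in E\mid\langle v_y,u\rangle>0\}$. Every pair $(u,v)\in\mathbb R^d\times E$ with $\langle v_y,u\rangle\ge0$ is a limit of pairs with strict inequality. Indeed, add a small positive multiple of $u+v_y$ to both $u$ and $v_y$, or add the same small nonzero vector if both vanish. Now use Theorem 3 and the continuity of $A$. □

## 4 The limit of the local minimizers of sampled bilevel problems

Let $n,d\ge1$ and $U\in\mathcal C^1(Z)$. We compare problem (1) for $f=F_N$ with the true problem, in which $f=\Phi$. Their feasible sets are
$$M_N:=\{z\mid0\in\partial_yF_N(z)\},\qquad M:=\{z\mid\nabla_y\Phi(z)=0\}.$$
By Lemma 5, $\limsup M_N\subseteq M$ almost surely. Let $\operatorname{Loc}_N$ denote the set of local minimizers of $U$ on $M_N$. To avoid counting the points of a plateau as different solutions, we use the following notion.

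**Definition 10.** A closed ball $B\subset Z$ is a *well of depth $\delta>0$* for the sampled problem if there is a $z\in M_N\cap\operatorname{int}B$ with $U(z')\ge U(z)+\delta$ for all $z'\in M_N\cap\operatorname{bd}B$.

Every well contains a point of $\operatorname{Loc}_N$ in its interior.

**Theorem 11.** *Assume (H1) and (H2), and let $A_{yy}$ be positive definite on $M$.*

1. *Let $\mu_N/\ell_N\to0$; this includes the unsmoothed case. Let $\bar z=(\bar x,\bar y)\in M$ satisfy (T). Suppose that there are $u\in\mathbb R^d$, $v_1,\dots,v_q\in V(\bar z)$ and $\beta_1,\dots,\beta_q>0$ with*
$$0=\nabla U(\bar z)+A(\bar z)\hat u+\sum_j\beta_jv_j,\qquad\langle v_j,\hat u\rangle>0\quad\forall j,\tag{18}$$
$$\operatorname{span}\{v_1,\dots,v_q\}+A(\bar z)(\{0\}\times\mathbb R^d)=\mathbb R^{n+d}.\tag{19}$$
*Then, for every $\alpha\in(0,1)$ and every neighborhood $W$ of $\bar z$, there are $\delta>0$ and a neighborhood $X$ of $\bar x$ with the following property. Almost surely, for all large $N$ and all $x\in X$, the set*
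$$\{(x',y')\in W\mid|x'-x|\le N^{\alpha-1}\}$$
*contains a well of depth $\delta\ell_N$.*

   *In particular, almost surely, $\liminf\operatorname{Loc}_N$ contains a neighborhood of $\bar z$ in $M$, and every neighborhood of $\bar z$ in $Z$ contains at least $N^{n-o(1)}$ disjoint wells.*

2. *Let (H3) hold. Almost surely, every cluster point $z\in Z$ of local minimizers or M-stationary points of the sampled problems satisfies*
$$(z,0,u,-\nabla U(z))\in\mathcal H_\infty\quad\text{for some }u.$$

3. *Let $\mu_N/\ell_N\to\infty$. Almost surely, every such cluster point is stationary for the true problem. That is, $z\in M$ and $\nabla U(z)+\nabla^2\Phi(z)\hat u=0$ for some $u$.*

*Proof.* For assertion 1, we may assume that the $v_j$ are distinct. Define $f$ by (9) with $A=A(\bar z)$, and apply Lemma 7 with $w=-\nabla U(\bar z)$ and $s=0$. For small $h$ with $0\in\partial_yf(h)$, it gives $\langle\nabla U(\bar z),h\rangle\ge0$. Equality forces $\langle v_j,h\rangle=0$ and $\lambda_j=0$ for all $j$. Then $(Ah)_y=0$, and (19) yields $h=0$.

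By compactness, there are $r\in(0,1)$ and $b>0$ such that
$$|h|=r,\ 0\in\partial_yf(h)\quad\Longrightarrow\quad\langle\nabla U(\bar z),h\rangle>4b.$$
For sufficiently small $\varepsilon$, every $L$-weakly convex $\tilde f$ with $|\tilde f-f|\le2\varepsilon$ on the unit ball has two properties:

- If $|h|=r$ and $0\in\partial_y\tilde f(h)$, then $\langle\nabla U(\bar z),h\rangle\ge4b$.
- There is an $h$ with $|h|<r$, $0\in\partial_y\tilde f(h)$ and $\langle\nabla U(\bar z),h\rangle\le b$.

The first follows from Lemma 6. The second follows by minimizing $\tilde f(0,\cdot)$ over a small ball, since zero is the unique minimizer of $f(0,\cdot)$.

By (8), $\nabla^2_{yy}\Phi(\bar z)$ is positive definite. Apply Proposition 8 with $\varepsilon$ and $\alpha/2$. Shrink $W$ to a compact neighborhood on which that proposition applies, on which $|\nabla U-\nabla U(\bar z)|\le b$, and in which $M$ has at most one point over each $x$.

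Choose closed balls $X$ and $Y$ around $\bar x$ and $\bar y$ such that $X\times Y\subset\operatorname{int}W$ and
$$\langle\nabla_y\Phi(x,y),y-\bar y\rangle>0\qquad\text{on }X\times\operatorname{bd}Y.$$
By Lemma 5, for large $N$ and every $x\in X$, a minimizer $y$ of $\Phi_N(x,\cdot)$ on $Y$ is interior. Hence $0\in\partial_y\Phi_N(x,y)$.

Proposition 8, applied at $(x,y)$ with $s=0$, gives $z'$ and $\zeta$ with $\zeta_y=0$. For the function (17), therefore,
$$z'+\rho h\in M_N\iff0\in\partial_yf_N(h).$$
Apply the two properties to $\tilde f=f_N$. On the sphere of radius $r\rho$ around $z'$, all feasible values of $U$ exceed the value at some feasible interior point by at least $(3b-2rb)\rho\ge b\rho$. The corresponding ball is thus a well of depth $bc\,\ell_N$. For large $N$, it lies in the required set.

The last two claims of assertion 1 follow from $\limsup M_N\subseteq M$ and from choosing a $3N^{\alpha-1}$-separated set of points $x\in X$. Such a set can have order $N^{n(1-\alpha)}$ elements, and $\alpha$ is arbitrary.

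For assertions 2 and 3, let $z_N\to z$ along a subsequence. A local minimizer $z_N$ minimizes $U$ locally on the intersection of $\operatorname{gr}\partial_yF_N$ with the subspace $\{s=0\}$. The Fritz John rule for this intersection [13, Theorems 6.12 and 6.42] provides $\tau_N\ge0$ and $u_N$ with
$$\tau_N+|u_N|=1,\qquad(z_N,0,u_N,-\tau_N\nabla U(z_N))\in\mathcal H(F_N).$$
M-stationary points satisfy the same relation after normalization.

By Theorem 3, a cluster point $(z,0,u,-\tau\nabla U(z))$ lies in $\mathcal H_\infty$ in case 2 and in $\mathcal H(\Phi)$ in case 3. On both sets one has $\langle w_y,u\rangle\ge\langle A_{yy}(z)u,u\rangle$. Thus $\tau=0$ would imply $u=0$, contradicting $\tau+|u|=1$. Dividing by $\tau$ finishes the proof. □

In the following case, the limit of the local minimizers no longer depends on the objective.

**Corollary 12.** *In the setting of Theorem 11, let $\mu_N/\ell_N\to0$. Suppose that, for each $z\in M$, the measure $\nu_z$ vanishes on hyperplanes and $0\in\operatorname{int}V(z)$. If $\nabla_yU\ne0$ on a dense subset of $M$, then*
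$$\lim_{N\to\infty}\operatorname{Loc}_N=M\quad\text{almost surely.}$$

*Proof.* Condition (T) holds at every point of $M$. Let $\bar z\in M$ with $\nabla_yU(\bar z)\neq0$, and put $u=-t\nabla_yU(\bar z)$ and $v=-\nabla U(\bar z)-A(\bar z)\hat u$. For small $t>0$,
$$\langle v,\hat u\rangle=t|\nabla_yU(\bar z)|^2+O(t^2)>0.$$
Hence $v$ is a positive combination of a basis lying in the open half-space $\{\langle\cdot,\hat u\rangle>0\}$. Scaling this basis into $V(\bar z)$ gives (18) and (19). Apply Theorem 11 to a countable dense set of such points. □

**Remark 13.** Rich jumps are not needed for spurious solutions to occur. In the setting of Theorem 11, let $\bar z$ be any stationary point of the true problem, possibly a local maximizer, with multiplier $u$. Suppose that (T) holds, that $\nu_{\bar z}(\hat u^\perp)=0$, and that (19) holds with $\operatorname{span}V(\bar z)$ as its first term. By (8) and symmetry,
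$$0=\nabla U(\bar z)+A(\bar z)\hat u+\int\langle v,\hat u\rangle_+\,v\,d\nu_{\bar z}(v).$$
The integral lies in the relative interior of $\operatorname{cone}\{v\in V(\bar z)\mid\langle v,\hat u\rangle>0\}$. Indeed, a linear form that is nonnegative on this cone and vanishes at the integral must vanish on the cone. The cone spans $\operatorname{span}V(\bar z)$, so the integral is a positive combination of finitely many generators spanning that space. Thus (18) and (19) hold. If $\mu_N=o(\ell_N)$, a whole neighborhood of $\bar z$ in $M$ therefore consists of limits of local minimizers.

We conclude with a problem in which the necessary and the sufficient condition differ only in the strictness of one inequality.

**Example 14.** Consider regularized median regression,
$$\varphi(x,y,\xi)=|\langle a,y-y^*\rangle-\theta|+R(x,y),\qquad\xi=(a,\theta).$$
Let $a$ have a density whose support is compact and contains $0$ in its interior. Let $\theta$ be an independent Gaussian variable. Assume that $Z$ is bounded, that $R$ is of class $\mathcal C^2$ near $\operatorname{cl}Z$, and that $\nabla^2_{yy}R$ is positive definite.

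After subtracting a common random constant from the two pieces, Example 2 applies. We have $A=\nabla^2R$, the jumps are $(0,\pm2a)$, and Corollary 9 holds with $E=\{0\}\times\mathbb R^d$. Let $\mu_N=o(\ell_N)$. By Theorem 11, every limit $z\in M$ of local minimizers satisfies
$$\nabla_xU+\nabla^2_{xy}R\,u=0,\qquad\langle\nabla_yU+\nabla^2_{yy}R\,u,u\rangle\le0\quad\text{for some }u.\tag{20}$$

Conversely, suppose that the inequality is strict at $z\in M$ and that $\nabla^2_{xy}R$ has rank $n$ there. Then (18) and (19) follow as in Corollary 12, using a basis of $E$. Condition (T) holds because every nonzero tangent $e$ to $M$ has $e_y\ne0$ and $a$ has a density. Hence $z$ is almost surely a limit of local minimizers. We consider two cases.

1. *Choosing the center of the regularizer.* Let $n=d$ and $R=\frac12|y-x|^2$. Then (20) reads
$$\langle\nabla_xU,\nabla_xU+\nabla_yU\rangle\le0.$$
Local minimizers accumulate at every point of $M$ where this expression is negative, and at no point where it is positive.

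2. *Choosing the ridge parameter.* Let $n=1$, $x>0$, $R=\frac x2|y|^2$ and $U=U(y)$. Suppose that $y$ and $\nabla U(y)$ are linearly independent at $(x,y)\in M$. Take for $u$ a small negative multiple of the projection of $\nabla U(y)$ onto $y^\perp$. Then (20) holds with strict inequality. Every such value of $x$ is therefore a limit of locally optimal parameters of the sampled problems, whatever the slope of the true objective at $x$.
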